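\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\NP}{\mathsf{NP}}

\title{Byzantine Fault Tolerant Linear Regression and Unique Decoding\\ Are Hard With $(\log n)^{O(\log\log n)}$ Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many Byzantine agents can be tolerated in distributed linear regression when computation must be efficient and the data follow no known distribution. Suppose that $n=2d$ agents hold one data point each, in general position in dimension $d$. With unlimited time the server can tolerate $n/4$ faulty agents, and in polynomial time it can tolerate $\Omega(\log n)$. We show that no polynomial-time algorithm tolerates $(\log n)^{C\log\log n}$ faulty agents, for an absolute constant $C$, unless $\NP$ has randomized algorithms running in time $2^{m^{o(1)}}$ on inputs of size $m$. For larger $n$, both polynomial-time bounds scale with $n/d$. The same number of errors is hard to correct in linear codes near the Gilbert--Varshamov bound, over every finite field and at every rate. The unique shortest vector problem and bounded distance decoding on lattices are hard at the factor $\sqrt n/(\log n)^{O(\log\log n)}$. Under randomized polynomial-time reductions, we obtain $\NP$-hardness for $n^{\eta}$ errors and for the lattice factor $n^{1/2-\eta}$, for every small $\eta>0$. Earlier hardness results for these unique decoding problems gave constant factors.
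\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper studies the computational cost of Byzantine fault tolerance in distributed linear regression. There is one server and there are $n$ agents. Agent $i$ holds a data point $X_i$, written as a row vector of length $d$, and a response $Y_i$. The honest agents satisfy $Y_i=X_iw^*$ for a common parameter $w^*$, which the server wants to learn. An unknown set of at most $f$ agents is Byzantine faulty~\cite{LSP} and may report anything.

Gupta and Vaidya~\cite{GV19} asked for efficient and exact recovery of $w^*$ with no assumption on the distribution of the data. They proved that gradient descent with a norm filter converges to $w^*$ if $f/n<1/(2+\mu/\gamma)$. Here $\mu$ bounds the smoothness of each honest squared-error cost, and $\gamma$ is the strong convexity of the average of any $n-2f$ such costs. With one data point per agent, a comparison of traces gives $\mu/\gamma\ge d$. The guarantee therefore ends before $f=n/d$.

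Far more is possible with unlimited computation. If every $d$ data points are linearly independent, the reports determine $w^*$ whenever $f\le(n-d)/2$. For $n=2d$, the first bound allows at most one faulty agent and the second allows $n/4$. It is natural to hope that a better filter, or some other efficient method, could close this gap. We show that it cannot. Under a standard complexity assumption, the limit for efficient algorithms is $n/d$, up to a factor $(\log d)^{O(\log\log d)}$.

\section{Summary of Contributions}
\label{sec:contri}

Each hardness result involves a slowly growing function $G$ and holds in two regimes. We call a problem \emph{hard} if a randomized polynomial-time algorithm for it has the consequence listed for that regime.
\begin{itemize}
\item[\textbf{(R1)}] $G(x)=(\log x)^{C\log\log x}$, where $C$ is a sufficiently large absolute constant. The consequence is $\NP\subseteq\mathsf{RTIME}(2^{m^{o(1)}})$.
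\item[\textbf{(R2)}] $G(x)=x^{\eta}$, for any fixed $0<\eta<1$. The consequence is $\NP=\mathsf{RP}$.
\end{itemize}
We prove that the following problems are hard.
\begin{enumerate}
\item Tolerating $(n/d)\,G(d)$ faulty agents when the data points are in general position (Theorem~\ref{thm:reg}). A simple algorithm tolerates $\Omega((n/d)\log d)$ (Theorem~\ref{thm:alg}).
\item Correcting $G(n)$ errors in a linear code of length $n$ and constant rate, whose relative distance is arbitrarily close to the Gilbert--Varshamov bound (Theorem~\ref{thm:codes}).
\item The unique shortest vector problem and bounded distance decoding in lattices of rank $n$, at the factor $\sqrt{n/G(n)}$ (Theorem~\ref{thm:lat}).
\end{enumerate}
All three follow from one deterministic construction (Theorem~\ref{thm:core}). Given a formula of size $m$ and any threshold $K$, it writes a homogeneous linear system in
\[K\cdot m^{O(1)}\cdot(\log K)^{O(\log\log K)}\]
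unknowns. Each satisfying assignment gives a very sparse solution, and \emph{every} solution with at most $K$ nonzero entries is a linear combination of these. The exact description of the sparse solutions gives uniqueness. The nearly linear dependence on $K$ gives regime \textbf{(R1)}.

\section{Related Work}
\label{sec:related}

Earlier work bears on this paper in four ways:
\begin{enumerate}
\item algorithms for fault tolerant regression;
\item hardness of robust estimation;
\item hardness of coding and lattice problems;
\item techniques that we reuse.
\end{enumerate}

\subsection{Algorithms for fault tolerant regression}
Exact recovery is possible precisely when any $n-2f$ honest agents determine $w^*$. This condition is called $2f$-sparse observability in control~\cite{CWH} and $2f$-redundancy in optimization~\cite{GV20}. The known algorithms that need nothing more search over subsets of agents. Efficient algorithms that tolerate a constant fraction of faults use quantitative properties of the data, which hold for example for Gaussian data~\cite{CT,BJK}. Our results show that redundancy alone is not enough, even when it is as large as possible.

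\subsection{Hardness of robust estimation}
Mao, Mitra, Sundaram and Tabuada~\cite{MMST} prove that secure state reconstruction is $\NP$-hard in general. Khachiyan~\cite{Kha} proves $\NP$-hardness of finding a hyperplane that contains a large fraction of given points. Hardt and Moitra~\cite{HM} ask whether robustness and efficiency can be reconciled, and give a lower bound for subspace recovery based on small set expansion. In our instances the data points are in general position, the solution is unique, and the faulty fraction is only $d^{-1+o(1)}$.

\subsection{Hardness of coding and lattice problems}
Regression with corrupted responses is decoding of a linear code, and $2f$-redundancy is the promise that the errors lie within the unique decoding radius. Dumer, Micciancio and Sudan~\cite{DMS} proved hardness of decoding beyond this radius.

Two recent papers are closest to ours. Kudria and Luo~\cite{KL} prove randomized $\NP$-hardness of decoding within every constant fraction of the minimum distance, for lattices and for codes over fixed finite fields. They also treat unique shortest vectors at every constant factor. We replace these constants by $n^{1-o(1)}$ for codes and $n^{1/2-o(1)}$ for lattices in regime \textbf{(R1)}, and come arbitrarily close to the same exponents in regime \textbf{(R2)}.

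Hair and Sahai~\cite{HS} prove deterministic $\NP$-hardness of approximating the minimum distance within $n^{1-\eta}$ and the Euclidean shortest vector within $n^{1/2-\eta}$. Those problems carry no uniqueness promise, so their hardness does not by itself limit unique decoding. Our construction also yields these two results, and larger factors under subexponential-time reductions (Corollary~\ref{cor:gap}).

\subsection{Techniques that we reuse}
Tables of signed weights with consistent projections go back to Dinur, Kindler, Raz and Safra~\cite{DKRS}. Hair and Sahai~\cite{HS} use such tables on planes, lines and points. They control cancellation by lossless expansion and follow uniquely matched labels from table to table. Our Lemma~\ref{lem:glue} uses the same mechanism, and adds a subtraction step that accounts for the entire solution.

Repeated compression follows the pattern of proof composition~\cite{AS}, and three-fold tensor products are standard in local testing~\cite{BS}. Combining a spectral expander with a small lossless condenser, as in Lemma~\ref{lem:shift}, is an idea of Capalbo, Reingold, Vadhan and Wigderson~\cite{CRVW}. We use the condensers of Guruswami, Umans and Vadhan~\cite{GUV}, in the linear form described in~\cite{CI}, and the small-bias sets of~\cite{AGHP}. Our contribution is an exact compression step that can be iterated until the tables are barely larger than the sparsity threshold.

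\section*{Paper Organization}
Sections~\ref{sec:not} and~\ref{sec:frame} fix the notation and the problem. Section~\ref{sec:alg} gives the simple algorithm. Section~\ref{sec:red1} constructs the linear system, and Section~\ref{sec:an1} analyzes it. Sections~\ref{sec:red2} and~\ref{sec:an2} turn that system into a regression instance. Section~\ref{sec:conc} concludes. Appendix~\ref{app:more} treats codes and lattices, and Appendix~\ref{app:proofs} contains the proofs.

\section{Notations}
\label{sec:not}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. The \emph{weight} of a vector is its number of nonzero entries. The restriction of $x$ to a set $J$ of coordinates is $x_J$.

A \emph{table} on a finite set $\X$ is a function $z:\X\to\F$, where $\F$ is a field. The set $\X$ will be a vector space over $\F_2$, but $\F$ is arbitrary. For a map $\varphi$ defined on $\X$, the \emph{image} of $z$ is the table
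\[(\varphi_*z)(y)=\sum_{x:\ \varphi(x)=y}z(x).\]
Taking images is linear, respects composition, and never increases weight.

A family of maps $(H_a)_{a\in[t]}$ on $\X$ is \emph{$(M,\varepsilon)$-lossless} if
\[\E_{a\in[t]}\,|H_a(S)|\ge(1-\varepsilon)|S|\qquad\text{for all }S\subseteq\X\text{ with }|S|\le M.\]
The index $a$ is called a \emph{seed}.

\section{Regression Framework}
\label{sec:frame}
The data and the reports are rational numbers written in binary. We assume the following.
\begin{itemize}
\item[\textbf{(A1)}] \textbf{Exact honest responses:} $Y_i=X_iw^*$ for every honest agent $i$.
\item[\textbf{(A2)}] \textbf{General position:} every $d$ of the $n$ data points are linearly independent.
\item[\textbf{(A3)}] \textbf{Redundancy:} $n\ge2d$, and at most $f\le(n-d)/2$ agents are faulty.
\end{itemize}
A parameter that fits $n-f$ reports then fits at least $d$ honest agents, and so equals $w^*$.

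An algorithm \emph{tolerates $f$ faults} if, on every such instance, with probability at least $2/3$, it outputs a vector that differs from $w^*$ by less than $1/2$ in each coordinate. This weak requirement makes the lower bound apply to iterative methods too. The algorithm of Section~\ref{sec:alg} is deterministic and exact.

In our hard instances a faulty agent replaces its response once and then follows the protocol. A single machine holding all the reports can simulate such an execution. Hence the lower bound covers every distributed protocol whose total computation is polynomial.

\section{Algorithm: Regression With Group Deletion}
\label{sec:alg}
The following is a deterministic form of the classical method of guessing a clean subset~\cite{Pra,FB}. We include it for comparison and claim no novelty for it. Let $d\ge2$ and $k=\lfloor\log d\rfloor$.
\begin{enumerate}
\item[S1:] Collect all data points and responses. Form $\lfloor n/(2d)\rfloor$ disjoint bundles of $2d$ agents. Split each bundle into $4k$ groups whose sizes differ by at most one.
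\item[S2:] For each bundle and each choice of $k$ of its groups, delete those groups and solve the remaining equations of the bundle. If the solution is unique and fits at least $n-f$ of all the reports, output it.
\end{enumerate}

\begin{theorem}
\label{thm:alg}
Under \textbf{(A1)}--\textbf{(A3)}, if $f\le\frac{n}{4d}\lfloor\log d\rfloor$, this algorithm outputs $w^*$ in polynomial time.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:alg}.
\end{proof}

\section{Reduction-I: From Formulas to Sparse Solutions}
\label{sec:red1}
We begin with a linear system of exponential size that has a short description. We then compress it repeatedly, working only with descriptions, until it is small enough to write down. Throughout, $L$ is an integer parameter that exceeds a sufficiently large absolute constant.

\subsection{Networks of Tables}
\label{sub:net}
A \emph{gate} on $\F_2^D$ overwrites one coordinate by a function of at most three coordinates. The identity counts as a gate. A \emph{program} of width $D$ is a sequence of gates.

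A \emph{network} of width $D$ consists of unknown tables $z_v$ on $\F_2^D$ and equations
\[\varphi_*z_u=\psi_*z_v,\]
where $\varphi,\psi$ are programs and $u=v$ is allowed. Its \emph{size} is the total number of tables, equations and gates. The equations are homogeneous and linear in the table entries, with coefficients in $\{0,\pm1\}$.

A \emph{labeling} chooses a point $x_v$ for each table so that $\varphi(x_u)=\psi(x_v)$ for every equation. We identify it with the solution in which $z_v$ is the indicator of $x_v$. A network \emph{encodes} a formula $\Phi$ \emph{up to $M$} if each satisfying assignment $\xi$ can be given a labeling $e_\xi$ so that the following holds over every field:
\begin{center}
every solution whose tables all have weight at most $M$ lies in the span of the $e_\xi$.
\end{center}
For an unsatisfiable formula this span is $\{0\}$.

We may also use tables on $\F_2^{D_0}$ with $D_0<D$. Such a table is a table $z$ on $\F_2^D$ with the extra equation $z=\pi_*z$, where $\pi$ sets the last $D-D_0$ coordinates to zero. This equation says exactly that $z$ is supported where those coordinates vanish. Likewise, a program computes a map between smaller spaces if it does so on inputs and outputs padded with zeros.

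\subsection{Sketches}
\label{sub:sketch}
A \emph{sketch} of $\X=\F_2^D$ with \emph{output length} $D'$ consists of:
\begin{itemize}
\item a partition of the coordinates into \emph{words} of at most $4\lceil\log D\rceil$ bits;
\item positive integers $t,s$, and maps $H_a:\X\to\F_2^{D'}$ for $a\in[t]$;
\item coordinate subspaces $\X_1,\X_2,\X_3$ of $\X$, each of dimension at most $D'$;
\item for each union $J$ of at most four words, maps $P^J_{i,a}:\X\to\X_i$ for $i\in[3]$ and $a\in[t]$.
\end{itemize}
We call $i$ the \emph{direction}, and omit $J$ when it is fixed. For $i\ne j$, points $x_{i,a}$ and $x_{j,b}$ \emph{match} if $P_{j,b}x_{i,a}=P_{i,a}x_{j,b}$. Put $\varepsilon=1/(100(s+1)^2)$. We require the following for every $J$.
\begin{itemize}
\item[\textbf{(P1)}] \textbf{Commutation:} for $i\ne j$, we have $P_{i,a}P_{j,b}=P_{j,b}P_{i,a}$ and $P_{j,b}(\X_i)\subseteq\X_i$.
\item[\textbf{(P2)}] \textbf{Few collisions:} the family $(H_a)_a$ and the three families $(P_{i,a})_a$ are $(2^L,\varepsilon)$-lossless.
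\item[\textbf{(P3)}] \textbf{Gluing of points:} there is a collection $\I$ of nonempty sets of seeds, closed under taking supersets, such that $s$ independent uniform seeds form a member of $\I$ with probability at least $15/16$. Moreover, let $\{i,j,k\}=[3]$, $a\in[t]$ and $I,I'\in\I$. Suppose that among the points $x_{i,a}$, $(x_{j,b})_{b\in I}$ and $(x_{k,c})_{c\in I'}$, any two with different directions match. Then exactly one $u\in\X$ satisfies $P_{j,b}u=x_{j,b}$ and $P_{k,c}u=x_{k,c}$ for all $b\in I$, $c\in I'$.
\item[\textbf{(P4)}] \textbf{Access to $J$:} $H_a$ is a sum of functions that each depend on one word. The pair $(H_a(x),x_J)$ is an $\F_2$-linear function of $P^J_{1,a}x$.
\item[\textbf{(P5)}] \textbf{Efficiency:} $t\le D^{O(1)}$. For $i\ne j$, the map $P_{j,b}:\X_i\to\X_i\cap\X_j$ has a program of width $D'+O(\log D)$ and length $D^{O(1)}$. All these maps and programs can be constructed and evaluated in time $D^{O(1)}$.
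\end{itemize}
The implied constants are absolute. We use two sketches, the \emph{tensor sketch} of Lemma~\ref{lem:tensor} and the \emph{shift sketch} of Lemma~\ref{lem:shift}.

\subsection{The Compression Step}
\label{sub:compress}
Given a network of width $D$ and a sketch of $\F_2^D$, we build a new network as follows.
\begin{enumerate}
\item[C1:] Rewrite the network so that every equation is a \emph{link} $z_v=g_*z_u$ with a single gate $g$. To do so, replace the two programs of each equation by two chains of new tables that end in a common table. Also add an identity link from each table to itself.
\item[C2:] For each link $\alpha$, let $J(\alpha)$ be the union of the words in which its gate reads or writes. Write $P^\alpha_{i,a}=P^{J(\alpha)}_{i,a}$. Create tables $z^\alpha_{i,a}$ on $\X_i$, with the equations
\begin{equation}
\label{eq:cons}
(P^\alpha_{j,b})_*z^\alpha_{i,a}=(P^\alpha_{i,a})_*z^\alpha_{j,b}\qquad(i\ne j,\ \ a,b\in[t]).
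\end{equation}
\item[C3:] Replace each table $z_v$ of step C1 by tables $z_{v,a}$ on $\F_2^{D'}$, for $a\in[t]$. Let $\alpha$ be a link $z_v=g_*z_u$. By \textbf{(P4)}, $H_a(g(x))-H_a(x)$ depends only on $x_{J(\alpha)}$, so there are maps $\rho,\rho'$ on $\X_1$ with $\rho\circ P^\alpha_{1,a}=H_a$ and $\rho'\circ P^\alpha_{1,a}=H_a\circ g$. Replace the link by the equations
\begin{equation}
\label{eq:link}
\rho_*z^\alpha_{1,a}=z_{u,a},\qquad\rho'_*z^\alpha_{1,a}=z_{v,a}\qquad(a\in[t]).
\end{equation}
\end{enumerate}

\subsection{The Reduction}
\label{sub:steps}
Let $\Phi$ be a $3$-CNF formula of size $m$, and let $C_0$ be a large absolute constant.
\begin{enumerate}
\item[S1:] Start with one table $z$. Its coordinates are the variables of $\Phi$ and one extra bit. Impose $z=g_*z$ for the gate that sets the extra bit to $1$. For each clause, do the same for the gate that sets the extra bit to the value of that clause.
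\item[S2:] While the width exceeds $L^{12}$, pad it to the next perfect cube and compress with the tensor sketch.
\item[S3:] While the width exceeds $L+C_0\log L$, compress with the shift sketch.
\item[S4:] Write out the linear system of the final network.
\end{enumerate}

\subsection{Intuition}
Compression replaces a large table by many of its images. The danger is that the small tables might be consistent only because their entries cancel. Property \textbf{(P2)} makes cancellation rare for sparse tables. A typical nonzero entry can therefore be traced through most of the small tables, and by \textbf{(P3)} it comes from one point of the large space. Subtracting that point lowers the total weight. Repeating this leaves nothing unexplained.

The tensor sketch quickly brings the width down to a polynomial in $L$. The tables are then still much larger than $2^L$, roughly the weight up to which we control them. The shift sketch keeps a register of about $L$ bits and shrinks only the excess over $L$. It needs $O(\log L)$ rounds, each costing a factor $L^{O(1)}$. This is the source of the function $G$ in regime \textbf{(R1)}.

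\section{Analysis: Reduction-I}
\label{sec:an1}
The first lemma passes from gluing points to gluing tables.

\begin{lemma}
\label{lem:glue}
Suppose that the maps $P_{i,a}$ satisfy \textbf{(P1)}--\textbf{(P3)}. Let $z_{i,a}$, for $i\in[3]$ and $a\in[t]$, be tables over any field with total weight $\omega\le2^L$. Suppose that $(P_{j,b})_*z_{i,a}=(P_{i,a})_*z_{j,b}$ whenever $i\ne j$. Then there is a table $\nu$ on $\X$, of weight at most $\omega$, such that $z_{i,a}=(P_{i,a})_*\nu$ for all $i,a$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:glue}.
\end{proof}

\begin{lemma}
\label{lem:compress}
Suppose that a network of width $D$ encodes $\Phi$ up to $M\le2^L$. Compression with a sketch of output length $D'$ gives a network of width $D'+O(\log D)$ that encodes $\Phi$ up to $M/(6t)$. The size grows by a factor $D^{O(1)}$, and the step takes time polynomial in $D$ and the size.
\end{lemma}
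\begin{proof}
See Appendix~\ref{pf:compress}.
\end{proof}

Both sketches are built from the following known condenser.

\begin{lemma}[\cite{GUV,CI}]
\label{lem:guv}
For integers $1\le\kappa\le k$ and $0<\varepsilon_0\le1/2$, one can construct in time $(k/\varepsilon_0)^{O(1)}$ a $(2^\kappa,\varepsilon_0)$-lossless family of $(k/\varepsilon_0)^{O(1)}$ linear maps $C_a:\F_2^k\to\F_2^r$, where $r\le\frac{17}{16}\kappa+O(\log(k/\varepsilon_0))$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:guv} for the choice of parameters.
\end{proof}

\begin{lemma}[Tensor sketch]
\label{lem:tensor}
If $D\ge L^{12}$ is a perfect cube, then $\F_2^D$ has a sketch with output length $O(D^{3/4})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:tensor}.
\end{proof}

\begin{lemma}[Shift sketch]
\label{lem:shift}
If $C_0$ is large enough and $L+C_0\log L<D\le L^{12}$, then $\F_2^D$ has a sketch with output length at most $D-(D-L)/20+O(\log L)$. The implied constants do not depend on $C_0$.
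\end{lemma}
\begin{proof}
See Appendix~\ref{pf:shift}.
\end{proof}

These lemmas give the main technical result.

\begin{theorem}
\label{thm:core}
There is an absolute integer constant $c_0\ge1$ with the following property. Given a $3$-CNF formula $\Phi$ of size $m\ge2$ and an integer $K\ge4$, put
\[Q=\left(m\,2^{\lceil\log\log K\rceil^2}\right)^{c_0},\qquad N=KQ.\]
In deterministic time $(mK)^{O(1)}$ one can compute a $\{0,\pm1\}$-matrix $A$ with $N$ columns, a row vector $\sigma\in\{0,1\}^N$ and a positive integer $\tau\le Q$ such that:
\begin{enumerate}
\item each satisfying assignment $\xi$ has an associated vector $e_\xi\in\{0,1\}^N$ of weight $\tau$, with $Ae_\xi=0$ and $\sigma e_\xi=1$ over $\Z$;
\item over every field, every solution of $Az=0$ of weight at most $K$ lies in the span of the $e_\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:core}.
\end{proof}

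\section{Reduction-II: From Sparse Solutions to Regression}
\label{sec:red2}
Take $A,\sigma,\tau$ from Theorem~\ref{thm:core}, and work over $\Q$. We construct an instance with dimension $d=N$ and any polynomially bounded number $n\ge2d$ of agents.
\begin{enumerate}
\item[S1:] Solve $Az=0$, $\sigma z=1$ by Gaussian elimination. If there is no solution, report that $\Phi$ is unsatisfiable. Otherwise write the solutions as $z=z_0+B_0v$, where $v$ lists the $k\le d$ free coordinates of $z$.
\item[S2:] Extend $B_0$ to a block diagonal matrix $B$ with $d$ columns, by appending $d-k$ blocks that are each a column of $K+1$ ones. Extend $-z_0$ by zeros to a vector $y$ with one entry per row of $B$.
\item[S3:] Put $s_0=\lceil24\ln n\rceil$. Independently for each agent $j$, draw $s_0$ sets of row indices, each containing every index independently with probability $1/K$. Let $S_j$ be their union. Draw independent uniform coefficients $\theta_{j,p}\in[2^{n+4}d]$. Writing $B_p$ for row $p$ of $B$, let agent $j$ report
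\[X_j=\sum_{p\in S_j}\theta_{j,p}B_p,\qquad Y_j=\sum_{p\in S_j}\theta_{j,p}\,y_p.\]
\end{enumerate}

\subsection{Computational Complexity}
All three steps take time polynomial in $N$, and all numbers have polynomial bit length. We will take $K=m^{O(1)}$ in regime \textbf{(R2)}, and $\log K=2^{\lceil\sqrt{\log m}\rceil}$ in regime \textbf{(R1)}.

\section{Analysis: Reduction-II}
\label{sec:an2}

\begin{lemma}
\label{lem:mix}
Suppose that $\Phi$ has exactly one satisfying assignment $\xi$.
\begin{enumerate}
\item Every vector $Bw$ with $w\ne0$ has weight greater than $K$. There is $w^*\in\{0,1\}^d$ such that $Bw^*-y$ is $e_\xi$ padded with zeros. Both statements hold when steps S1 and S2 are run over any field.
\item Over $\Q$, with probability at least $3/4$, the data points satisfy \textbf{(A2)} and $Y_j=X_jw^*$ for all but at most $10s_0Q^2\,n/d$ agents.
\end{enumerate}
\end{lemma}
\begin{proof}
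See Appendix~\ref{pf:mix}.
\end{proof}

\begin{theorem}
\label{thm:reg}
Let $n=n(d)$ be computable in time $d^{O(1)}$, with $2d\le n\le d^{O(1)}$. In both regimes \textbf{(R1)} and \textbf{(R2)}, it is hard to tolerate
\[f=\left\lfloor\frac nd\,G(d)\right\rfloor\]
faults under \textbf{(A1)}--\textbf{(A3)} for all large $d$. This holds even if $w^*\in\{0,1\}^d$ and the faulty agents corrupt only their responses.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:reg}.
\end{proof}

Unless $\NP\subseteq\mathsf{RTIME}(2^{m^{o(1)}})$, Theorems~\ref{thm:alg} and~\ref{thm:reg} place the largest fraction $f/n$ that can be tolerated in polynomial time between
\[\frac{\lfloor\log d\rfloor}{4d}\qquad\text{and}\qquad\frac{(\log d)^{C\log\log d}}{d}.\]
A polynomial-time reduction should not be expected in regime \textbf{(R1)}. For $n=2d$, trying every faulty set takes time $2^{d^{o(1)}}$, so such a reduction would itself give subexponential algorithms for $\NP$. The same observation is made for minimum distance in~\cite{HS}.

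The theorem also limits the breakdown point of efficient estimators. An estimator $T$ is \emph{equivariant} if $T(X,Y+Xv)=T(X,Y)+v$ and $T(X,\lambda Y)=\lambda T(X,Y)$ for all $v$ and all $\lambda>0$. It \emph{withstands $f$ outliers} if, for every sample with $X$ in general position, it stays bounded as any $f$ responses are changed.

\begin{corollary}
\label{cor:break}
For $n$ and $f$ as in Theorem~\ref{thm:reg}, every equivariant estimator that withstands $f$ outliers is hard to compute, in both regimes.
\end{corollary}
\begin{proof}
This is the exact fit argument of robust statistics~\cite{RL}. If $e$ has weight at most $f$, then $T(X,\lambda e)=\lambda T(X,e)$ is bounded in $\lambda$, so $T(X,e)=0$. Hence $T(X,Xw^*+e)=w^*$, and Theorem~\ref{thm:reg} applies.
\end{proof}

\section{Conclusion}
\label{sec:conc}
Redundancy decides whether the parameter of a regression problem can be identified in the presence of Byzantine agents, but it does little to make the parameter computable. Even with data in general position, efficient algorithms tolerate only a $d^{-1+o(1)}$ fraction of faults in the worst case, unless $\NP$ has randomized subexponential algorithms. A guarantee for a larger fraction must use further properties of the data. We make no claim that our instances are well conditioned.

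\medskip
\noindent\textbf{The remaining gap:} We have not shown hardness for $(\log n)^{O(1)}$ faults. The extra $\log\log n$ in the exponent counts the rounds of the shift sketch. Our unique decoding reductions are also randomized, although Theorem~\ref{thm:core} is deterministic.

\appendix

\section{Appendix: Codes and Lattices}
\label{app:more}

\subsection{Unique Decoding of Linear Codes}
Let $h_q$ be the $q$-ary entropy function. The Gilbert--Varshamov bound gives codes of rate $R$ and relative distance $\delta$ whenever $R<1-h_q(\delta)$.

\begin{theorem}
\label{thm:codes}
Fix a prime power $q$, and rationals $0<\delta<1-1/q$ and $0<R<1-h_q(\delta)$. The following problem is hard in both regimes. The input is a generator matrix of a linear code in $\F_q^n$ with rate at least $R$ and distance at least $\delta n$, and a word within distance $G(n)$ of the code. The task is to find the nearest codeword.
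\end{theorem}
\begin{proof}
See Appendix~\ref{pf:codes}.
\end{proof}

\subsection{Unique Shortest Vectors and Bounded Distance Decoding}
Let $\lambda_1,\lambda_2$ denote the first two Euclidean successive minima of a lattice.

\begin{theorem}
\label{thm:lat}
Put $\Gamma(n)=\sqrt{n/G(n)}$. The following problems on integer lattices of rank $n$ are hard in both regimes.
\begin{enumerate}
\item Find a shortest nonzero vector, given that $\lambda_2>\Gamma(n)\lambda_1$.
\item Find the lattice vector closest to a target, given that its distance is less than $\lambda_1/\Gamma(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lat}.
\end{proof}

The exponent $1/2$ is the natural limit. Both problems reduce to the gap shortest vector problem with the same factor up to a constant~\cite{LM}, and that problem is in $\NP\cap\mathsf{coNP}$ at a factor $O(\sqrt n)$~\cite{AR}. Without the uniqueness promise, no randomness is needed.

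\begin{corollary}
\label{cor:gap}
Suppose that a deterministic polynomial-time algorithm approximates the minimum distance of length-$n$ linear codes over some fixed finite field within $n/G(n)$, or approximates $\lambda_1$ within $\sqrt{n/G(n)}$. Then $\NP\subseteq\mathsf{DTIME}(2^{m^{o(1)}})$ in regime \textbf{(R1)}, and $\mathsf P=\NP$ in regime \textbf{(R2)}.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:lat}.
\end{proof}

\section{Appendix: Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:alg}}
\label{pf:alg}
There are at least $n/(4d)$ bundles, so some bundle has at most $4df/n\le k$ faulty agents. Since $d\ge2k$, each group has at most $\lceil d/(2k)\rceil\le d/k$ agents. Deleting $k$ groups that cover the faulty agents of this bundle leaves at least $d$ agents, all honest. Their equations have the unique solution $w^*$, which passes the test. No other vector passes it, by Section~\ref{sec:frame}. Each bundle requires $\binom{4k}{k}\le d^4$ linear systems. \qed

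\subsection{Proof of Lemma~\ref{lem:glue}}
\label{pf:glue}
We use induction on $\omega$. If $\omega=0$, take $\nu=0$. Otherwise let $S_{i,a}$ be the support of $z_{i,a}$, and put $\omega_i=\sum_a|S_{i,a}|$. The hypotheses are symmetric in the directions, so assume that $\omega_1\ge\omega_2,\omega_3$.

\medskip\noindent\emph{Choosing an entry.} For seeds $a,b,c$, consider the three maps
\[\pi_1=P_{2,b}P_{3,c}\ \text{ on }S_{1,a},\qquad\pi_2=P_{1,a}P_{3,c}\ \text{ on }S_{2,b},\qquad\pi_3=P_{1,a}P_{2,b}\ \text{ on }S_{3,c}.\]
Let $\Delta_i$ be the size of the domain of $\pi_i$ minus the size of its image. For independent uniform seeds, two applications of \textbf{(P2)} give $\E\Delta_i\le2\varepsilon\omega_i/t$.

Call $x\in S_{1,a}$ \emph{clean for $(b,c)$} if $\pi_1(x)$ has at most one preimage under each of the three maps. At most $2\Delta_1$ points of $S_{1,a}$ share their $\pi_1$-value with another point. The other points have distinct $\pi_1$-values, and at most $\Delta_2+\Delta_3$ values have several preimages under $\pi_2$ or $\pi_3$. So the expected number of points that are not clean is at most $8\varepsilon\omega_1/t$. Equivalently,
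\[\sum_{a}\sum_{x\in S_{1,a}}\Pr_{b,c}[x\text{ is not clean for }(b,c)]\le8\varepsilon\omega_1.\]
The sum has $\omega_1$ terms. Fix $a$ and $x$ whose term is at most $8\varepsilon$, and put $\theta=z_{1,a}(x)\ne0$.

\medskip\noindent\emph{Tracing the entry.} Suppose that $x$ is clean for $(b,c)$. No other point of $S_{1,a}$ has the same image as $x$ under $P_{2,b}$. Hence
\[\big((P_{1,a})_*z_{2,b}\big)(P_{2,b}x)=\big((P_{2,b})_*z_{1,a}\big)(P_{2,b}x)=\theta.\]
So some point of $S_{2,b}$ matches $x$. Every such point has $\pi_2$-value $\pi_1(x)$ by \textbf{(P1)}, so there is exactly one. Call it $x_{2,b}$. Its definition does not involve $c$, and $z_{2,b}(x_{2,b})=\theta$. Define $x_{3,c}$ in the same way.

These two points also match each other. Indeed, no other point of $S_{2,b}$ has the same image as $x_{2,b}$ under $P_{3,c}$, since it would have the same $\pi_2$-value. By consistency, some point of $S_{3,c}$ matches $x_{2,b}$. That point has $\pi_3$-value $\pi_2(x_{2,b})=\pi_1(x)$, so it is $x_{3,c}$.

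\medskip\noindent\emph{Finding a common point.} Draw independent uniform seeds $b_1,\dots,b_{s+1},c_1,\dots,c_{s+1}$. Put $I=\{b_1,\dots,b_s\}$ and $I'=\{c_1,\dots,c_s\}$. Consider the event that $I,I'\in\I$ and $x$ is clean for all $(s+1)^2$ pairs $(b_p,c_q)$. Its probability is at least
\[1-\tfrac18-8\varepsilon(s+1)^2>\tfrac34.\]
Fix the first $s$ seeds of each list so that the conditional probability exceeds $3/4$. Apply \textbf{(P3)} to $x$, $(x_{2,b})_{b\in I}$ and $(x_{3,c})_{c\in I'}$, and let $u$ be the resulting point. Whenever the event holds, \textbf{(P3)} also applies to $I\cup\{b_{s+1}\}$ and $I'\cup\{c_{s+1}\}$. By uniqueness it gives the same $u$. Therefore $z_{2,b}(P_{2,b}u)=\theta$ for more than $3t/4$ seeds $b$, and $z_{3,c}(P_{3,c}u)=\theta$ for more than $3t/4$ seeds $c$.

\medskip\noindent\emph{Subtracting the point.} For every direction $i$ and seed $a'$, subtract $\theta$ from the entry of $z_{i,a'}$ at $P_{i,a'}u$. By \textbf{(P1)}, the tables remain consistent. More than $3t/2$ of the $3t$ tables lose a nonzero entry, and each of the others gains at most one. The total weight therefore decreases. By induction, the new tables are the images of a table of weight at most $\omega-1$. Adding $\theta$ to its entry at $u$ gives $\nu$. \qed

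\subsection{Proof of Lemma~\ref{lem:compress}}
\label{pf:compress}
\emph{Width and size.} We use two facts about programs.
\begin{itemize}
\item[(i)] Every linear map $\F_2^W\to\F_2^W$ has a program of width $W$ and length $O(W^2)$. By Gaussian elimination, it is a product of that many operations $x_p\leftarrow x_p+x_q$ and $x_p\leftarrow0$.
\item[(ii)] For $p\notin J$ and any Boolean function $F$, the operation $x_p\leftarrow x_p+F(x_J)$ has a program of length $2^{O(|J|+1)}$ that uses one spare bit. Expand $F$ into monomials, compute each in the spare bit and add it to $x_p$, and finally clear the spare bit.
\end{itemize}
By \textbf{(P4)}, we can take $\rho$ to be linear. To compute $\rho'$, first obtain $(H_a(x),x_J)$ by a linear map. Then add $H_a(g(x))-H_a(x)$ bit by bit using (ii), and erase $x_J$. The added function is tabulated by evaluating it at the points supported on $J$. Since $|J|=O(\log D)$, both programs have width $D'+O(\log D)$ and length $D^{O(1)}$. Property \textbf{(P5)} gives the same bounds for \eqref{eq:cons}. Step C1 multiplies the size by a constant, and each link produces $O(t^2)$ tables and equations. This proves the bounds on width, size and time.

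\medskip\noindent\emph{Labelings.} The tables added in C1 are images of old tables. Solutions thus extend to them uniquely and linearly, and labelings extend to labelings. So the network after C1 still encodes $\Phi$ up to $M$. Given a solution $(\nu_v)$ of that network, define
\begin{equation}
\label{eq:lift}
z_{v,a}=(H_a)_*\nu_v,\qquad z^\alpha_{i,a}=(P^\alpha_{i,a})_*\nu_u\quad\text{for each link $\alpha$ leaving $u$}.
\end{equation}
These tables satisfy \eqref{eq:cons} by \textbf{(P1)}, and \eqref{eq:link} by the choice of $\rho,\rho'$. The map \eqref{eq:lift} is linear and takes labelings to labelings. We use it to define the new $e_\xi$.

\medskip\noindent\emph{Sparse solutions.} First note that a table of weight at most $2^L$ is zero if all its images under the $H_a$ are zero. Otherwise let $S$ be its support. By \textbf{(P2)}, $|H_a(S)|>|S|/2$ for some $a$. Some value of $H_a$ then has exactly one preimage in $S$, and the image table is nonzero there.

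Now take a solution of the new network whose tables have weight at most $M/(6t)$. For each link $\alpha$, Lemma~\ref{lem:glue} gives a table $\nu^\alpha$ of weight at most $M/2$ with $z^\alpha_{i,a}=(P^\alpha_{i,a})_*\nu^\alpha$. Let $\nu_v$ be the table obtained from the identity link at $v$. By \eqref{eq:link}, $z_{v,a}=(H_a)_*\nu_v$. For a link $\alpha$ from $u$ to $v$ with gate $g$, equation \eqref{eq:link} now reads
\[(H_a)_*(\nu^\alpha-\nu_u)=0,\qquad(H_a)_*(g_*\nu^\alpha-\nu_v)=0\qquad(a\in[t]).\]
Both differences have weight at most $M\le2^L$, so both vanish. Thus $(\nu_v)$ solves the network after C1, and \eqref{eq:lift} maps it to the given solution. Its tables have weight at most $M$, so it lies in the span of the old $e_\xi$. By linearity, the given solution lies in the span of the new $e_\xi$. \qed

\subsection{Proof of Lemma~\ref{lem:guv}}
\label{pf:guv}
Theorem~3.3 of~\cite{GUV} states the following. Let $E$ be an irreducible polynomial of degree $k$ over $\F_q$, and let $p,j$ be positive integers. For a polynomial $y$ of degree less than $k$ and $a\in\F_q$, put
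\[C_a(y)=\big((y^{p^i}\bmod E)(a)\big)_{0\le i<j}.\]
Then every set $S$ of at most $p^j$ such polynomials satisfies
\[\sum_{a\in\F_q}|C_a(S)|\ge\big(q-(k-1)(p-1)j\big)|S|.\]
Take $u=\lceil\log(k^2/\varepsilon_0)\rceil$, $p=2^{16u}$, $q=2^{17u}$ and $j=\lceil\kappa/(16u)\rceil\le k$. Restrict to polynomials with coefficients in $\F_2$. The maps are $\F_2$-linear because $p$ is a power of two. We have $p^j\ge2^\kappa$ and $k^2p/q\le\varepsilon_0$. The output has $17uj\le\frac{17}{16}\kappa+17u$ bits. The field and the polynomial $E$ can be constructed in deterministic polynomial time~\cite{Sho}. \qed

\subsection{Proof of Lemma~\ref{lem:tensor}}
\label{pf:tensor}
Write $D=h^3$ and $\X=\F_2^h\otimes\F_2^h\otimes\F_2^h$. The words are single bits. Put $s=h+4$ and $\varepsilon_0=\varepsilon/h^2$. Lemma~\ref{lem:guv} with $k=h$ and $\kappa=L$ gives maps $C_a:\F_2^h\to\F_2^r$, with $t=h^{O(1)}$ seeds and $r=O(L+\log h)=O(h^{1/4})$. In particular $r+4\le h$.

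Given at most four positions $J\subseteq[h]^3$, let $J_i$ be the set of their $i$-th indices. Let $P_{i,a}$ apply the linear map
\[y\longmapsto(C_a(y),\,y_{J_i},\,0,\dots,0)\in\F_2^h\]
along axis $i$. Let $H_a$ apply $C_a$ along axis $1$, with its output padded by zeros. Let $\X_i$ consist of the arrays that vanish where the $i$-th index exceeds $r+4$. Then $D'=(r+4)h^2=O(D^{3/4})$.

Linear maps on different axes commute, which gives \textbf{(P1)}. The entries of $P_{1,a}x$ include $H_a(x)$ and $x_J$, which gives \textbf{(P4)}. Property \textbf{(P5)} follows from fact (i) in Appendix~\ref{pf:compress}.

\medskip\noindent\emph{Property \textbf{(P2)}.} Fix an axis and a set $S\subseteq\X$ with $|S|\le2^L$. Each array consists of $h^2$ vectors along this axis. Fix one of these $h^2$ positions. List the vectors occurring there in $S$ as $y_1,\dots,y_k$, with multiplicities $n_1\ge\dots\ge n_k$, and put $n_{k+1}=0$.

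Call $y_j$ \emph{late} for $a$ if $C_a(y_j)=C_a(y_{j'})$ for some $j'<j$. The number of late vectors among the first $j$ is $j-|C_a(\{y_1,\dots,y_j\})|$, whose mean is at most $\varepsilon_0j$. So the mean number of arrays with a late vector at this position is at most
\[\sum_j(n_j-n_{j+1})\,\varepsilon_0j=\varepsilon_0|S|.\]
On average, all but $h^2\varepsilon_0|S|=\varepsilon|S|$ arrays have no late vector at any position. These arrays remain distinct when $C_a$ is applied along the axis. This proves \textbf{(P2)} for all four families.

\medskip\noindent\emph{Property \textbf{(P3)}.} Let $\I$ consist of the sets $I$ with $\bigcap_{b\in I}\ker C_b=\{0\}$. For $y\ne0$, losslessness on $\{0,y\}$ gives $\Pr_b[C_b(y)=0]\le2\varepsilon_0\le1/2$. Hence $s$ random seeds fail to form a member of $\I$ with probability at most $2^{h-s}=1/16$.

Take matching points as in \textbf{(P3)}. Since $I\in\I$, there are linear maps $\Lambda_b$ acting along axis $j$ such that $\sum_{b\in I}\Lambda_bP_{j,b}$ is the identity. Put $u=\sum_{b\in I}\Lambda_bx_{j,b}$. For $c\in I'$,
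\[P_{k,c}u=\sum_{b\in I}\Lambda_bP_{k,c}x_{j,b}=\sum_{b\in I}\Lambda_bP_{j,b}x_{k,c}=x_{k,c}.\]
For $b\in I$, it follows that $P_{k,c}(P_{j,b}u-x_{j,b})=0$ for all $c\in I'$. The maps $(P_{k,c})_{c\in I'}$ are jointly injective because $I'\in\I$. Therefore $P_{j,b}u=x_{j,b}$, and $u$ is unique. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}
\label{pf:shift}
Put
\[\ell=4\lceil\log D\rceil,\qquad\beta=\ell\left\lfloor\frac{D-L}{3\ell}\right\rfloor,\qquad R=D-3\beta\ge L.\]
Note that $\ell=O(\log L)$. Write a point of $\X$ as $(T,y_1,y_2,y_3)$, with a \emph{register} $T\in\F_2^R$ and three \emph{blocks} $y_i\in\F_2^\beta$. Each bit of the register is a word, and each block is divided into words of $\ell$ bits. Identify $\F_2^R$ with the field $\F_{2^R}$, using~\cite{Sho}.

\medskip\noindent\emph{A small-bias map.} The \emph{bias} of a random vector $Z\in\F_2^R$ is $\max_{\chi\ne0}|\E(-1)^{\langle\chi,Z\rangle}|$. Following~\cite{AGHP}, view an $\ell$-bit word as a pair $(p,q)$ of elements of $\F_{2^{\ell/2}}$, and map it to $(\mathrm{Tr}(qp^j))_{0\le j<R}$. For a uniform word and $\chi\ne0$, the expectation above equals $\Pr_p[\sum_j\chi_jp^j=0]\le R\,2^{-\ell/2}\le2^{-\ell/4}$. Let $Z(y)$ be the sum of these vectors over the words of a block $y$. For uniform $y$, the bias of $Z(y)$ is at most $2^{-\beta/4}$. The same holds for $\lambda Z(y)$ for every nonzero $\lambda\in\F_{2^R}$, since multiplication by $\lambda$ is an invertible linear map.

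\medskip\noindent\emph{The sketch.} Apply Lemma~\ref{lem:guv} with $k=\beta$, $\kappa=\lceil0.8\beta\rceil$ and $\varepsilon_0=1/1000$. This gives maps $C_o$ with output length $r\le0.85\beta+O(\log L)$. For large $C_0$ we have $\beta\ge440$ and $r+4\ell\le\beta$. Fix $2000$ distinct elements $\lambda$ of $\F_{2^R}$. A seed is a pair $a=(\lambda,o)$, and we write $Z_a(y)=\lambda Z(y)$. Put $s=1$, so that $\varepsilon=1/400$.

Given $J$, let $J_0$ be its part in the register and $J_i$ its part in block $i$. The map $P_{i,a}$ makes the simultaneous substitutions
\[T\leftarrow T+Z_a(y_i),\qquad y_i\leftarrow\big(C_o(y_i),\ (y_i)_{J_i},\ Z_a(y_i)_{J_0},\ 0,\dots,0\big),\]
and leaves the other two blocks unchanged. Define
\[H_a(T,y_1,y_2,y_3)=(T+Z_a(y_1),\ C_o(y_1),\ y_2,\ y_3),\]
padded with zeros. Let $\X_i$ be the subspace in which block $i$ vanishes after its first $r+4\ell$ bits. The output length is
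\[D'=D-\beta+r+4\ell\le D-0.15\beta+O(\log L)\le D-(D-L)/20+O(\log L).\]

Maps with different directions change different blocks, and their additions to the register commute. This gives \textbf{(P1)}. The map $H_a$ is a sum of functions of single words. The bits of $x_J$ that lie in blocks appear in $P_{1,a}x$, and $T_{J_0}$ is the sum of $(T+Z_a(y_1))_{J_0}$ and $Z_a(y_1)_{J_0}$. This gives \textbf{(P4)}.

For \textbf{(P5)}, compute $P_{j,b}$ on $\X_i$ as follows. Add $Z_b(y_j)$ to the register, one output bit and one word at a time, by fact (ii) in Appendix~\ref{pf:compress}. In the same way, write $Z_b(y_j)_{J_0}$ into at most four spare bits. What remains is a linear map, so fact (i) applies.

\medskip\noindent\emph{Property \textbf{(P2)}.} Each map preserves the two blocks on which it does not act, so we may split a set according to their values. It then suffices to show that
\begin{equation}
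\label{eq:short}
(T,y)\longmapsto(T+\lambda Z(y),\ C_o(y))
\end{equation}
is lossless on sets $S\subseteq\F_2^R\times\F_2^\beta$ with $|S|\le2^R$.

Let $V_\lambda$ be the set of values that $T+\lambda Z(y)$ takes more than $2^\kappa$ times on $S$. Then $|V_\lambda|\le2^{-\kappa}|S|$. Call $(T,y)\in S$ \emph{heavy for $\lambda$} if $T+\lambda Z(y)\in V_\lambda$. For $\lambda\ne\lambda'$, the number of points heavy for both is at most
\begin{align*}
2^\beta\sum_{v\in V_\lambda}\Pr_y\big[v+(\lambda+\lambda')Z(y)\in V_{\lambda'}\big]
&\le2^\beta\left(\frac{|V_\lambda||V_{\lambda'}|}{2^R}+2^{-\beta/4}\sqrt{|V_\lambda||V_{\lambda'}|}\right)\\
&\le\big(2^{\beta-2\kappa}+2^{3\beta/4-\kappa}\big)|S|\ \le\ 2\cdot2^{-\beta/20}|S|.
\end{align*}
The first inequality is the expander mixing lemma. It follows by expanding the two indicator functions in characters and applying Cauchy--Schwarz and Parseval's identity to the nontrivial characters.

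A point that is heavy for $k$ values of $\lambda$ is heavy for $\binom k2\ge k-1$ pairs. Since $\beta\ge440$,
\[\sum_\lambda|\{\text{points heavy for }\lambda\}|\le|S|+\binom{2000}{2}\cdot2\cdot2^{-22}|S|\le2|S|.\]
So on average at most $|S|/1000$ points are heavy. For fixed $\lambda$, the other points fall into classes of size at most $2^\kappa$, according to the value of $T+\lambda Z(y)$. Within a class the points have distinct $y$, so $C_o$ loses at most a $1/1000$ fraction of the class on average. The mean size of the image of $S$ under \eqref{eq:short} is therefore at least $(1-1/500)|S|\ge(1-\varepsilon)|S|$.

\medskip\noindent\emph{Property \textbf{(P3)}.} Let $\I$ contain all nonempty sets. By symmetry take $(i,j,k)=(1,2,3)$. Each $x_{2,b}$ matches each $x_{3,c}$, and neither $P_{2,b}$ nor $P_{3,c}$ changes block $1$. So all these points have the same first block, say $y_1$. Let $y_2,y_3$ be the last two blocks of $x_{1,a}$, and let $T_1$ be its register. Put
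\[u=(T_1+Z_a(y_1),\ y_1,\ y_2,\ y_3).\]
Consider the equation $P_{2,b}x_{1,a}=P_{1,a}x_{2,b}$. On blocks $2$ and $3$, it says that $x_{2,b}$ agrees with $P_{2,b}u$. It also says that the register of $x_{2,b}$ is $T_1+Z_a(y_1)+Z_b(y_2)$. The first blocks agree by the choice of $y_1$. Hence $x_{2,b}=P_{2,b}u$, and likewise $x_{3,c}=P_{3,c}u$. Finally, $P_{2,b}u$ and $P_{3,c}u$ together reveal all three blocks of $u$, and then its register. So $u$ is unique. \qed

\subsection{Proof of Theorem~\ref{thm:core}}
\label{pf:core}
We follow the steps of Section~\ref{sub:steps}. An equation $z=g_*z$ forces $z$ to be supported on the range of $g$. The solutions in step S1 are therefore exactly the tables supported on the points $(\xi,1)$ with $\xi$ satisfying $\Phi$. This network has width at most $m+1$ and size $O(m)$, and it encodes $\Phi$ up to $2^L$.

By Lemma~\ref{lem:compress}, a round at width $D$ multiplies the size and divides the threshold by factors $D^{O(1)}$. This includes the padding in step S2. By Lemma~\ref{lem:tensor}, a round of S2 reduces the width to $O(D^{3/4})\le D^{4/5}$, as $L$ is large. Since $\sum_{j\ge0}(4/5)^j=5$, the factors from S2 multiply to $m^{O(1)}$.

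By Lemma~\ref{lem:shift}, a round of S3 reduces the excess $D-L$ to at most
\[\tfrac{19}{20}(D-L)+O(\log L)\le\tfrac{24}{25}(D-L),\]
as $C_0$ is large. The excess starts below $L^{12}$. So there are $O(\log L)$ rounds, and their factors multiply to $2^{O(\log^2L)}$.

Consequently, for some $U=(m\,2^{\log^2L})^{O(1)}$, the final network has size at most $U$, its tables have at most $2^LU$ entries each, and it encodes $\Phi$ up to $2^L/U$.

Put $Q_0=m\,2^{\lceil\log\log K\rceil^2}$ and choose $L=\lceil\log K\rceil+c_1\lceil\log Q_0\rceil$. Then $\log^2L=O(\log Q_0+\log^2c_1)$, with an absolute implied constant. A large enough absolute integer $c_1$ therefore makes $L$ sufficiently large and gives $U\le Q_0^{c_1}$. The threshold is then at least $K$. The number of unknowns is at most $2^LU^2\le KQ_0^{c_0}$ for a suitable $c_0\ge c_1$.

Let $A$ be the matrix of the final system. Append unknowns constrained to be zero until there are exactly $N$. Let $\tau$ be the number of tables, and let $\sigma$ add up the entries of the first table. A labeling has a single $1$ in each table, which proves part~1. A solution of weight at most $K$ has weight at most $K$ in each table, which proves part~2. Only the final system is written out in full, so the running time is $(2^LU)^{O(1)}=(mK)^{O(1)}$. \qed

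\subsection{Proof of Lemma~\ref{lem:mix}}
\label{pf:mix}
\emph{Part 1.} The columns of $B_0$ form a basis of $\{z:Az=0,\ \sigma z=0\}$. By Theorem~\ref{thm:core}, a vector of weight at most $K$ in this space is a multiple of $e_\xi$. Since $\sigma e_\xi=1$, it is zero. Each appended block has weight $K+1$, so the first statement follows. Let $w^*$ consist of the free coordinates of $e_\xi$, followed by zeros. This gives the second statement.

\medskip\noindent\emph{Part 2.} We have $Y_j=X_jw^*$ unless $S_j$ meets the support of $e_\xi$. That happens with probability at most $s_0\tau/K\le s_0Q^2/d$. By Markov's inequality, the stated bound on the number of faulty agents fails with probability at most $1/10$.

For general position, note that more than $K$ rows of $B$ lie outside any given proper subspace of $\Q^d$. To see this, apply part~1 to a nonzero vector orthogonal to the subspace. A random set drawn in step S3 therefore contains such a row with probability at least $1-(1-1/K)^K>1/2$.

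Fix $j\le d$ agents and reveal their $js_0$ random sets one at a time. Call a set a success if its rows enlarge the span of the rows seen so far, or if that span is already $\Q^d$. Given the past, each set is a success with probability at least $1/2$. If the final span has dimension less than $j$, there were fewer than $j\le js_0/4$ successes. By Hoeffding's inequality this has probability at most $e^{-js_0/8}\le n^{-3j}$. A union bound shows that, except with probability $\sum_{j\ge1}n^{-2j}\le2/n^2$, the rows selected by any $j\le d$ agents span at least $j$ dimensions.

Rado's theorem~\cite{Rado} states that finitely many finite sets of vectors have linearly independent representatives if the union of any $j$ of them spans at least $j$ dimensions. So any $d$ agents have linearly independent representative rows. The determinant of their data points is then a nonzero polynomial of degree $d$ in the coefficients $\theta_{j,p}$. By the Schwartz--Zippel lemma it vanishes with probability at most $2^{-n-4}$. There are at most $2^n$ such determinants. The total failure probability is at most $1/10+2/n^2+1/16<1/4$. \qed

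\subsection{Proof of Theorem~\ref{thm:reg}}
\label{pf:reg}
\emph{Isolation.} The theorem of Valiant and Vazirani~\cite{VV} gives a randomized polynomial-time map from formulas to $3$-CNF formulas. It preserves unsatisfiability. With inverse polynomial probability, it takes a satisfiable formula to one with exactly one satisfying assignment. By repetition, it suffices to give a procedure that never accepts an unsatisfiable formula and accepts a uniquely satisfiable one with probability at least $1/2$.

Our procedure accepts only after finding a nonzero solution of $Az=0$ of weight at most $K$. By Theorem~\ref{thm:core}, such a vector certifies that $\Phi$ is satisfiable. We call it a \emph{certificate}.

\medskip\noindent\emph{Parameters.} In regime \textbf{(R1)}, let $j=\lceil\sqrt{\log m}\rceil$ and $K=2^{2^j}=2^{m^{o(1)}}$. Then
\[Q^3\le2^{6c_0j^2}=(\log K)^{6c_0\log\log K},\]
and we take $C\ge6c_0$. In regime \textbf{(R2)}, let $K=m^{\lceil3(c_0+1)/\eta\rceil}$. For large $m$ we have $Q\le m^{c_0+1}$, so $Q^3\le K^\eta$. In both regimes, as $m$ grows,
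\begin{equation}
\label{eq:par}
\tau\le Q\le K,\qquad Q^3\le G(K)\le G(N),\qquad\log N=o(Q).
\end{equation}

\medskip\noindent\emph{The procedure.} Run Reduction-II with $d=N$ and $n=n(d)$. Run the assumed algorithm on the reports, stopping it at its time bound. Round its output to the nearest integer vector $w$. Accept if the first $N$ coordinates of $Bw-y$ form a certificate.

Suppose that $\Phi$ is uniquely satisfiable and $m$ is large. Since $s_0=O(\log d)$, \eqref{eq:par} gives $10s_0Q^2\le G(d)$. Also $G(d)\le d/4$, so $f\le n/4\le(n-d)/2$. By Lemma~\ref{lem:mix}, the instance satisfies \textbf{(A1)}--\textbf{(A3)} with probability at least $3/4$. In that case $w=w^*$ with probability at least $2/3$, and the procedure finds the certificate $e_\xi$. The running time is $(mK)^{O(1)}$. This is $2^{m^{o(1)}}$ in regime \textbf{(R1)} and polynomial in regime \textbf{(R2)}. \qed

\subsection{Proof of Theorem~\ref{thm:codes}}
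\label{pf:codes}
Use the isolation step and the parameters of Appendix~\ref{pf:reg}. Run Reduction-II over $\F_q$, with $d=N$, $n=\lfloor d/R\rfloor$ and uniform coefficients $\theta_{j,p}\in\F_q$. Let $X$ have rows $X_j$. The code is $\{Xw:w\in\F_q^d\}$, and the received word is $Y$.

Suppose that $\Phi$ is uniquely satisfiable, and fix $w\ne0$. By part~1 of Lemma~\ref{lem:mix}, $S_j$ misses the support of $Bw$ with probability at most $e^{-s_0}\le n^{-24}$. Otherwise $X_jw$ is uniform in $\F_q$. The coordinates are independent, so for large $n$ the word $Xw$ equals any given word with probability at most $(1/q+n^{-24})^n\le2q^{-n}$. At most $q^{h_q(\delta)n}$ words have weight at most $\delta n$. Hence some $w\ne0$ gives such a word with probability at most
\[2q^{\,d-(1-h_q(\delta))n}=o(1).\]
Outside this event, the code has dimension $d\ge Rn$ and distance greater than $\delta n$.

By Markov's inequality, as in Appendix~\ref{pf:mix}, with probability at least $9/10$ the word $Y$ differs from $Xw^*$ in at most $10s_0Q^2/R$ places. By \eqref{eq:par}, this is at most $G(n)<\delta n/2$. A successful decoder then returns $Xw^*$. From it we compute $w^*$ and the certificate $e_\xi$. \qed

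\subsection{Proofs of Theorem~\ref{thm:lat} and Corollary~\ref{cor:gap}}
\label{pf:lat}
Use the parameters of Appendix~\ref{pf:reg}, with $n=N$. By \eqref{eq:par},
\begin{equation}
\label{eq:gap}
K/\tau\ge n/Q^2\ge n/G(n)=\Gamma(n)^2.
\end{equation}
Let $\Lambda=\{z\in\Z^N:Az=0\}$ and $\Lambda_0=\{z\in\Lambda:\sigma z=0\}$. Bases of both can be computed in polynomial time using the Hermite normal form. Raise the rank of each lattice to $n$ by adjoining $K+1$ times the unit vectors in new coordinates. A vector that uses a new coordinate has length greater than $\sqrt K$. So does every integer vector of weight greater than $K$.

For Theorem~\ref{thm:lat}, apply isolation and suppose that $\xi$ is the only satisfying assignment. By Theorem~\ref{thm:core}, every vector of $\Lambda$ that is not a multiple of $e_\xi$ has length greater than $\sqrt K$. Hence the shortest nonzero vectors are $\pm e_\xi$, and $\lambda_2/\lambda_1>\sqrt{K/\tau}\ge\Gamma(n)$. A shortest vector is a certificate. This proves part~1.

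For part~2, compute an integer solution $z_0$ of $Az=0$, $\sigma z=1$, and reject if there is none. Use $z_0$ as the target for $\Lambda_0$. We have $z_0-e_\xi\in\Lambda_0$ and $\lambda_1(\Lambda_0)>\sqrt K$. The distance from the target to the lattice is thus at most $\sqrt\tau<\lambda_1(\Lambda_0)/\Gamma(n)$. If $v$ is a closest vector, then $z_0-v$ has length at most $\sqrt\tau$. It therefore uses no new coordinate and has weight at most $\tau$. It also satisfies $A(z_0-v)=0$ and $\sigma(z_0-v)=1$, so it is a certificate.

For Corollary~\ref{cor:gap}, omit isolation. If $\Phi$ is satisfiable, the code $\ker A$ has minimum distance at most $\tau$, and $\lambda_1(\Lambda)\le\sqrt\tau$. If $\Phi$ is unsatisfiable, every nonzero codeword has weight greater than $K$, and $\lambda_1(\Lambda)>\sqrt K$. By \eqref{eq:gap}, either approximation algorithm distinguishes the two cases, in deterministic time $(mK)^{O(1)}$. \qed

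\end{document}
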